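\documentclass[10pt]{amsart}
\usepackage[letterpaper,textwidth=6in,textheight=8in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ocal}{\mathcal O}
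\newcommand{\Gap}{\operatorname{Gap}}

\title[The critical H\"older exponent for HMC]{Hamiltonian Monte Carlo without Force Convergence: The Critical H\"older Exponent Is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under model refinement a Bayesian target can converge while its force diverges. We determine when this destroys Hamiltonian Monte Carlo (HMC). On the torus, in every dimension $d\ge2$, the threshold is the H\"older exponent $3/4$ of the potential. For $\alpha>3/4$, exact-gradient HMC has a spectral gap bounded below in terms of the $C^\alpha$ norm alone, and its trajectories differ from those of a smooth potential $V$ by $O(\|U-V\|_{C^\alpha})$ on average. The gap bound and the convergence of kernels extend to Metropolized leapfrog proposals under an explicit step-size condition. For $\alpha<3/4$, every smooth potential is a $C^\alpha$ limit of smooth potentials whose exact Hamiltonian trajectories do not move in the limit: the posteriors converge, every proposal is accepted, and the HMC kernels tend to the identity. Stability of trajectories also fails at $\alpha=3/4$. The positive result rests on an averaging estimate for noiseless dynamics with a force of negative regularity. The negative result uses a Rudin--Shapiro superposition of spiral channels and Moser's twist theorem.
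\end{abstract}

\maketitle

\section{Introduction}

Hamiltonian Monte Carlo samples a density proportional to $e^{-U}$ by following Newton's equation $\ddot X=-\nabla U(X)$ from a Gaussian velocity \cite{Duane,Neal}. The target depends on the values of $U$, while the algorithm depends on its gradient. When a model is refined, the newly resolved scales may change the values very little and the gradient a great deal.

Deng and Yang \cite{DY} isolate this mismatch in Bayesian inverse problems. For the Weierstrass sums
$$
W_N(x)=\sum_{n=0}^Na^n\phi(b^nx),\qquad 0<a<1<ab,
$$
they show that the posterior error is $O(a^N)$, that force increments grow like $(ab)^N$, and that the first leapfrog half-kick has no limit at a fixed step size. They then replace the force by a difference quotient and prove local convergence of the resulting kernels, noting that this gives no resolution-uniform spectral gap. Their obstruction concerns one stage of the integrator, and a smaller step removes it. It leaves open whether Hamiltonian trajectories of fixed duration, and the sampler built from them, survive the refinement.

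For other samplers the corresponding question has a simple answer. The gap of the overdamped Langevin diffusion is stable under bounded perturbations of $U$ \cite{HS}. Plech\'a\v c and Simpson \cite{PS} prove the same for random-walk Metropolis, and show that roughness can degrade Langevin proposals; see also \cite{LZ}. Quantitative results for Hamiltonian samplers instead depend on derivatives of $U$ \cite{BEZ,LW}, as do recent rates for singular Hamiltonian diffusions \cite{CGP}. Such bounds deteriorate under refinement. Well-posedness theory for Newton's equation asks for positive regularity of the force, for example $\nabla U\in H^{3/4}\cap L^\infty$ in \cite{CJ}, which is a full derivative more than we have. Kinetic equations with distributional drift are treated in \cite{CHZ}, but there the smoothing comes from Brownian noise, which an HMC trajectory lacks.

The elementary test case is a perturbation of wavelength $\eps$ and amplitude $\eps^\alpha$. Its force diverges as soon as $\alpha<1$. If it is random and mixing, it produces momentum diffusion at $\alpha=1/2$ \cite{KP,DGL}. We show that the threshold for stability is neither $1$ nor $1/2$. The following count explains its value. A groove of width $\eps$ and depth $w^2$ captures the directions within angle $w$ of its own, and can bend them with curvature up to $w^2/\eps$. This is the mechanism of channeling in bent crystals \cite{Tsyganov}. About $1/w$ families of grooves serve all directions, and with suitable signs their sum has height only $w^2w^{-1/2}$. Curvature of order one requires $w^2\asymp\eps$, which gives the amplitude $\eps^{3/4}$.

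We prove three results. The first is an averaging estimate: if $U$ is bounded in $C^\alpha$ with $\alpha>3/4$, integration along trajectories gains almost a quarter of a derivative. This is the gain that the classical averaging lemmas give for bounded forces \cite{GLPS,DL}, now obtained for forces of negative regularity. The second is that, in the same range, exact-gradient HMC has a resolution-uniform spectral gap and is stable at smooth limits, both in its ideal and in its Metropolized form. The third is that both conclusions fail for every $\alpha<3/4$ and $d\ge2$, near every smooth target.

Section~\ref{sec:results} states the main theorems. Section~\ref{sec:stable} proves averaging and stability, and Section~\ref{sec:freeze} constructs the freezing potentials. Section~\ref{sec:consequences} discusses consequences and limitations. The appendix contains an interpolation lemma for leapfrog orbits.

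\section{Rough target refinement and Hamiltonian kernels}
\label{sec:results}

This section fixes the sampler and states the two sides of the threshold.

\subsection{Targets and kernels}

Let $\T^d=(\R/2\pi\Z)^d$, and let $\|\cdot\|_\alpha$ be the $C^\alpha$ norm. For a smooth potential $U$ on $\T^d$, set
$$
\Hcal_U(x,p)=U(x)+\tfrac12|p|^2,\qquad
\pi_U\propto e^{-U}dx,\qquad \widetilde\pi_U\propto e^{-\Hcal_U}dx\,dp .
$$
Write $\Phi^U_t=(X_t,P_t)$ for the Hamiltonian flow. Trajectories are lifted to $\R^d$ when displacements are measured, and $B_R$ is the ball of radius $R$ about the origin.

Fix $T>0$. We use a random integration time, as in \cite{BS}, to avoid periodicities that occur already for smooth targets. The ideal kernel $\Kcal_{U,0}$ draws $p\sim\mathcal N(0,I)$ and a uniform $t\in[0,T]$, and moves $x$ to $X_t(x,p)$. For $h>0$, the kernel $\Kcal_{U,h}$ draws $p$ and a uniform $L\in\{1,\dots,\lceil T/h\rceil\}$. It performs $L$ kick--drift--kick steps of size $h$ with the exact force, and applies the Metropolis test for $\Hcal_U$. All these kernels are reversible for $\pi_U$. Their spectral gap is
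$$
\Gap(\Kcal)=\inf_f\frac{\Ecal(f)}{\operatorname{Var}_{\pi_U}f},\qquad
\Ecal(f)=\frac12\iint|f(y)-f(x)|^2\,\Kcal(x,dy)\,\pi_U(dx).
$$

\subsection{The critical exponent}

\begin{theorem}[Resolution stability above $3/4$]
\label{thm:stable}
Let $d\ge1$, $3/4<\alpha<1$, $M\ge1$, and $V\in C^2(\T^d)$. Let $U$ and $U_N$ be smooth potentials with $C^\alpha$ norm at most $M$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item There are $c,h_0>0$, depending only on $d,\alpha,M,T$, such that
$$
\Gap(\Kcal_{U,h})\ge c
\qquad\text{whenever}\quad 0\le h\le h_0,\quad h\|\nabla^2U\|_\infty\le1 .
$$
\item With $C$ depending only on $d,\alpha,M,T$, and $\|\nabla^2V\|_\infty$,
$$
\int\sup_{0\le t\le T}\left|\Phi^U_t-\Phi^V_t\right|d\widetilde\pi_U\le C\|U-V\|_\alpha .
$$
\item If $U_N\to V$ uniformly, $h_N\ge0$, and $h_N(1+\|\nabla^2U_N\|_\infty)\to0$, then the mean acceptance probability tends to one, and $\Kcal_{U_N,h_N}f\to\Kcal_{V,0}f$ in $L^2(\T^d)$ for every continuous $f$.
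\end{enumerate}
\end{theorem}

\begin{theorem}[Freezing below $3/4$]
\label{thm:freeze}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item For every smooth $V$ there are smooth $U_N$ such that $\|U_N-V\|_\alpha\to0$ for all $\alpha<3/4$ and
$$
\E_{\widetilde\pi_{U_N}}|X_t-X_0|\le\frac{1+t}{N}\qquad\text{for all }t\ge0 .
$$
Moreover, there are $\bar h_N>0$ such that, for any $h_N\in[0,\bar h_N]$, one has $\Gap(\Kcal_{U_N,h_N})\to0$ and $\Kcal_{U_N,h_N}f\to f$ in $L^2(\T^d)$ for every continuous $f$.
\item For every $\kappa>0$ there are smooth $U_N$, bounded in $C^{3/4}$ and tending uniformly to zero, such that $\E_{\widetilde\pi_{U_N}}|X_t-X_0|\le\kappa(1+t)$ for all $t\ge0$. Hence parts \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm:stable} fail at $\alpha=3/4$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:freeze}(i) the densities $d\pi_{U_N}/d\pi_V$ tend uniformly to one. There is therefore no energy barrier, and the failure is purely dynamical.

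\section{Averaging and resolution-stable Hamiltonian dynamics}
\label{sec:stable}

This section proves Theorem~\ref{thm:stable}. We first bound oscillatory integrals along any family of curves that is a small Lipschitz perturbation of straight lines. We then show that such bounds force most Hamiltonian trajectories to form a family of this kind over short times, which closes a bootstrap. Restricting a rough flow to a set where it is Lipschitz is an idea of Crippa and De Lellis \cite{CDL}. Frequency-dependent time intervals are familiar from Strichartz estimates with rough coefficients \cite{BC}.

\subsection{Oscillatory integrals along nearly straight families}

Let $\Fcal_\lambda$ be the set of real functions on $\R^d$ with $\|f\|_\infty\le1$ and Fourier support in $\{\lambda/2\le|\xi|\le2\lambda\}$. For $f\in\Fcal_\lambda$, Bernstein's inequality gives $\partial^\beta f\in(2\lambda)^{|\beta|}\Fcal_\lambda$. Also $f=\operatorname{div}F$, where $F=\nabla\Delta^{-1}f$ has components in $C\lambda^{-1}\Fcal_\lambda$.

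For a curve $X$, an interval $I$, and a multiple $f$ of an element of $\Fcal_\lambda$, define
$$
S_If(X)=\sup_{J\subset I}\left|\int_Jf(X_t)\,dt\right|,\qquad
S^*_If(X)=\sum_\beta\frac{1+|\beta|}{\beta!}\,\lambda^{-|\beta|}S_I(\partial^\beta f)(X),
$$
where $J$ ranges over subintervals. We use $S_I$ for other functions too, and sum over components for vector fields. An $L^1$ or $L^2$ bound for $S_I$ that is uniform over $\Fcal_\lambda$ also holds for $S_I^*$, up to a dimensional constant.

Integration by parts gives, for $J\subset I$,
\begin{equation}
\left|\int_Jf(X_t)a(t)\,dt\right|\le\Big(\sup_I|a|+\int_I|\dot a|\Big)S_If(X).
\label{eq:abel}
\end{equation}
Suppose that $\sup_I|X-Y|$ and $\int_I|\dot X-\dot Y|$ are at most $\rho\le1/\lambda$. Expand $f(X_t)$ in its Taylor series about $Y_t$, and apply \eqref{eq:abel} with $a=(X-Y)^\beta$. This yields
\begin{equation}
\sup_{J\subset I}\left|\int_J\left[f(X_t)-f(Y_t)\right]dt\right|\le\lambda\rho\,S^*_If(Y).
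\label{eq:taylor}
\end{equation}

\begin{lemma}[Averaging along nearly straight curves]
\label{lem:xray}
For $0<\theta<1/2$ there are $\delta\in(0,1)$ and $C$, depending only on $d$ and $\theta$, with the following property. Let $\lambda\ge1$, and let $\Gcal$ be a family of curves $[0,1]\to\R^d$ with uniformly Lipschitz velocities. Write $z(X)=(X_0,\dot X_0)$, and suppose that for all $X,X'\in\Gcal$,
\begin{equation}
\sup_t\left|(\dot X_t-\dot X_0)-(\dot X'_t-\dot X'_0)\right|\le\delta\left(|z(X)-z(X')|+\lambda^{-1}\right).
\label{eq:coarse}
\end{equation}
Then for every $f\in\Fcal_\lambda$ there is a Borel function $\Theta$ on $\R^{2d}$ such that $S_{[0,1]}f(X)\le\Theta(z(X))$ on $\Gcal$, and the $L^2$ norm of $\Theta$ on each unit cube is at most $C\lambda^{-\theta}$.
\end{lemma}

\begin{proof}
\emph{Step 1: extension.} Define $b_t(z)$ componentwise by McShane's formula,
$$
b^k_t(z)=\inf_{X\in\Gcal}\left\{\dot X^k_t-\dot X^k_0+\delta|z-z(X)|\right\},
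\qquad Y_t(x,p)=x+tp+\int_0^tb_s(x,p)\,ds .
$$
Each $b^k$ is continuous and $\delta$-Lipschitz in $z$. By \eqref{eq:coarse}, $|\dot X_t-\dot Y_t(z(X))|\le\sqrt d\,\delta/\lambda\le1/\lambda$ for small $\delta$. In view of \eqref{eq:taylor} we may take $\Theta(z)=2S^*_{[0,1]}f(Y(z))$.

Fix $z_0$ and let $\omega(z)=e^{-|z-z_0|}$. Set
$$
R(\ell)=\sup\left\{\|S_If(Y)\|_{L^2(\omega\,dz)}:\ f\in\Fcal_\lambda,\ I\subset[0,1],\ |I|=\ell\right\}.
$$
It remains to prove $R(1)\le C\lambda^{-\theta}$. By mollification in $z$ and dominated convergence, we may assume that $b$ is smooth in $z$.

\emph{Step 2: almost orthogonality.} Let $K=2^n$ be large and let $\delta\le1/K$. Constants in this step depend only on $d$. Take $\ell\ge1/\lambda$ and an interval $I\subset[0,1]$ of length $K\ell$ with left endpoint $t_0$. Use $(Y_{t_0},\dot Y_{t_0})$ as new coordinates, again called $(x,p)$, and move the time origin to $t_0$. The change of coordinates is a $C\delta$-Lipschitz perturbation of a shear. It is therefore bi-Lipschitz, it changes norms by a bounded factor, and the new weight satisfies $|\nabla\omega|\le C\omega$. Now
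$$
Y_t=x+tp+e_t(x,p),\qquad e_0=0,\qquad|\nabla_{x,p}\dot e_t|\le C\delta .
$$

Split $I$ into intervals $I_i=[t_i,t_i+\ell]$, where $t_i=i\ell$ and $0\le i<K$. With $f=\operatorname{div}F$ as above, put
$$
g_i=\int_{I_i}f(Y_t)\,dt,\qquad G_i=\int_{I_i}F(Y_t)\,dt,\qquad L_i=\nabla_p-t_i\nabla_x .
$$
On $I_i$, the supremum plus the variation of $L_iY_t=(t-t_i)\mathrm{Id}+L_ie_t$ is at most $C\ell(1+\delta K)\le C\ell$. The same quantity for $\nabla_xY_t-\mathrm{Id}$ is at most $C\delta\le C/K$. Writing $R=R(\ell)$, we obtain from \eqref{eq:abel} the following bounds in $L^2(\omega)$:
\begin{gather*}
\|g_i\|\le CR,\qquad\|G_i\|\le CR/\lambda,\qquad\|g_i-\operatorname{div}_xG_i\|\le CR/K,\\
\|L_ig_i\|\le C\lambda\ell R,\qquad\|L_i\cdot G_i\|\le C\ell R .
\end{gather*}
Since $L_i-L_j=(t_j-t_i)\nabla_x$, integration by parts gives
$$
(t_j-t_i)\langle\operatorname{div}_xG_i,g_j\rangle
=\langle L_i\cdot G_i,g_j\rangle+\langle G_i,L_jg_j\rangle+\int g_j\,G_i\cdot L_j\omega .
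$$
The right side is $O(\ell R^2)$ because $\ell\ge1/\lambda$. Hence
$$
|\langle g_i,g_j\rangle|\le\frac{CR^2}{1+|i-j|},
$$
and a sum of $m$ consecutive $g_i$ has squared norm at most $CmnR^2$.

We pass to the supremum by the Rademacher--Menshov argument. A subinterval of $I$ consists of at most two pieces of single intervals $I_i$, and at most two dyadic blocks of the $I_i$ of each size. For each size, bound the largest block sum by the square root of the sum of squares over all blocks of that size. Treat the end pieces in the same way. This gives
$$
R(K\ell)\le Cn^{3/2}K^{1/2}R(\ell).
$$

\emph{Step 3: iteration.} Choose $K$ so that $Cn^{3/2}K^{1/2}\le K^{1-\theta}$. Let $m$ be the largest integer with $K^{-m}\ge1/\lambda$. Since $R(\ell)\le C\ell$ trivially,
$$
R(1)\le K^{m(1-\theta)}R(K^{-m})\le CK^{-m\theta}\le CK^\theta\lambda^{-\theta}.\qedhere
$$
\end{proof}

\subsection{Averaging along Hamiltonian trajectories}

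The next definition covers exact flows and interpolated leapfrog orbits.

\begin{definition}[Admissible ensemble]
A finite measure $\PP$ on curves $X:[0,T]\to\T^d$ with Lipschitz velocity $P=\dot X$ is $M$-admissible for $U$ if
$$
|\dot P_t+\nabla U(X_t)|\le M
$$
almost everywhere, and the law of $(X_t,P_t)$ has density at most $Me^{-|p|}$ for every $t$. Integration against $\PP$ is denoted by $\E$.
\end{definition}

Frequencies $\lambda,\nu$ now range over $1,2,4,\dots$, and functions are periodic. The Littlewood--Paley pieces $U_\nu$ of $U$ satisfy $\partial_iU_\nu\in C\|U\|_\alpha\nu^{1-\alpha}\Fcal_\nu$.

\begin{theorem}[Averaging with a force of negative regularity]
\label{thm:averaging}
Let $3/4<\alpha<1$ and $1-\alpha<\gamma<1/4$. Let $U$ be smooth with $\|U\|_\alpha\le M$, and let $\PP$ be $M$-admissible for $U$. Then, with $C=C(d,\alpha,\gamma,M,T)$,
$$
\E\,S_{[0,T]}f(X)\le C\lambda^{-\gamma}\qquad\text{for all }f\in\Fcal_\lambda .
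$$
\end{theorem}

\begin{proof}
Put $\theta=2\gamma$. Take any $\Lambda$ so large that $\sum_{\nu>\Lambda}\|\nabla U_\nu\|_\infty\le1$. Let $B$ be the least constant such that
\begin{equation}
\E\,S_If\le Bu(\lambda u)^{-\theta}
\qquad\text{for }\lambda\le\Lambda,\quad f\in\Fcal_\lambda,\quad u=|I|\le\lambda^{-1/2}.
\label{eq:boot}
\end{equation}
It is finite because $S_If\le u$. Splitting longer intervals gives, for $\lambda\le\Lambda$ and every $I\subset[0,T]$,
\begin{equation}
\E\,S_If\le CBu\left[(\lambda u)^{-\theta}+\lambda^{-\gamma}\right].
\label{eq:long}
\end{equation}
It thus suffices to bound $B$ independently of $\Lambda$, $U$, and $\PP$.

\emph{Step 1: a distortion functional.} Fix $\lambda\le\Lambda$. For an interval $I$ of length $u\in[\lambda^{-1},\lambda^{-1/2}]$, define
$$
\Dcal_I(X)=M\lambda u^2+u\sum_\nu\min(\nu,\lambda)\,S^*_I\nabla U_\nu(X).
$$
Use \eqref{eq:long} for $\nu\le\Lambda$ and the trivial bound for $\nu>\Lambda$. Because $\alpha+\gamma>1$, the resulting sums are dominated by $\nu=\lambda$, and
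\begin{equation}
\E\,\Dcal_I\le C(1+B)u^2\left[\lambda^{2-\alpha}(\lambda u)^{-\theta}+\lambda\right]
\le C(1+B)\left(u\lambda^{1/2}\right)^{3/2}.
\label{eq:distortion}
\end{equation}
The last step uses $u^2\lambda^{2-\alpha}(\lambda u)^{-\theta}=(u\lambda^{1/2})^{2-\theta}\lambda^{1-\alpha-\gamma}$. Call $I$ \emph{good} for $X$ if $\Dcal_I(X)\le\delta/12$, with $\delta$ from Lemma~\ref{lem:xray}.

\emph{Step 2: good curves are nearly straight.} Let $I=[t_0,t_0+u]$ be good for two lifted curves $X$ and $X'$. Set
$$
D=X-X',\qquad\rho=\sup_I|D|+u\sup_I|\dot D|+\lambda^{-1}.
$$
Consider the integral of $\nabla U_\nu(X)-\nabla U_\nu(X')$ over a subinterval of $I$. If $\nu\le1/\rho$, then $\nu\le\lambda$, and \eqref{eq:taylor} bounds it by $\nu\rho\,S_I^*\nabla U_\nu(X')$. If $\nu>1/\rho$, then $1\le\rho\min(\nu,\lambda)$, and we bound the two terms separately. The forcing errors contribute at most $2Mu\le2M\lambda u\rho$. Summing,
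$$
u\sup_I|\dot D_t-\dot D_{t_0}|\le\rho\left[\Dcal_I(X)+\Dcal_I(X')\right]\le\delta\rho/6 .
$$
It follows that $\rho\le|D_{t_0}|+2u|\dot D_{t_0}|+\lambda^{-1}+\delta\rho/3$. Absorbing the last term gives
$$
\sup_I|\dot D_t-\dot D_{t_0}|\le\frac\delta3\left(\frac{|D_{t_0}|}{u}+2|\dot D_{t_0}|+\frac1{\lambda u}\right).
$$
Thus the rescaled good curves $t\mapsto X_{t_0+ut}/u$ satisfy \eqref{eq:coarse} at frequency $\lambda u$. Their initial data have density at most $Mu^de^{-|p|}$ on $[0,2\pi/u)^d\times\R^d$. Applying Lemma~\ref{lem:xray} and summing over unit cubes, we get
\begin{equation}
\E\left[(S_If)^2;\ I\text{ good}\right]\le Cu^2(\lambda u)^{-2\theta},
\label{eq:good}
\end{equation}
with $C$ independent of $B$. For $u<1/\lambda$ the same bound holds trivially on the whole ensemble.

\emph{Step 3: stopping.} Let $|I|=u\le\lambda^{-1/2}$. For each curve, bisect $I$ repeatedly, and stop at an interval once it is good or shorter than $1/\lambda$. Then $S_If$ is at most the sum of $S_Jf$ over the stopping intervals $J$. A given interval of generation $k\ge1$ can be a stopping interval only if its parent is not good. By \eqref{eq:distortion}, that event has measure at most $C(1+B)2^{-3k/2}$. There are $2^k$ intervals of generation $k$, so the Cauchy--Schwarz inequality and \eqref{eq:good} give
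$$
\E\,S_If\le Cu(\lambda u)^{-\theta}\Big[1+(1+B)^{1/2}\sum_{k\ge1}2^{k(\theta-3/4)}\Big].
$$
Hence $B\le C(1+B)^{1/2}$, and $B\le C$.
\end{proof}

Summing over frequencies gives two consequences. For $W\in C^2(\T^d)$,
\begin{equation}
\E\,S_{[0,T]}\nabla W(X)\le C\|W\|_\alpha .
\label{eq:force}
\end{equation}
For measurable $g$ with $|g|\le1$ and low-frequency part $g_{\le\lambda}$,
\begin{equation}
\E\left|\int_0^T(g-g_{\le\lambda})(X_t)\,dt\right|\le C\lambda^{-\gamma}.
\label{eq:rough}
\end{equation}
In \eqref{eq:rough} the Littlewood--Paley series converges in $L^2$, which is enough because $X_t$ has a bounded density.

\subsection{Convergence of trajectories and kernels}

\begin{proof}[Proof of Theorem~\ref{thm:stable}\textup{(ii)} and \textup{(iii)}]
The exact flow started from $\widetilde\pi_U$ is stationary, and so is admissible with a constant depending on $d$ and $M$. Write $\dot P=-\nabla V(X)-\nabla(U-V)(X)$. Gronwall's inequality gives
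$$
\sup_{t\le T}|\Phi_t^U-\Phi_t^V|\le C\,S_{[0,T]}\nabla(U-V)(X),
$$
and \eqref{eq:force} proves (ii).

For (iii), fix $\alpha'\in(3/4,\alpha)$. By interpolation, $\|U_N-V\|_{\alpha'}\to0$. Start from Lebesgue measure on $\T^d\times B_R$. Use the exact flow if $h_N=0$, and the interpolated orbit of Lemma~\ref{lem:leapfrog} otherwise. These ensembles are admissible on $[0,T+1]$, uniformly in large $N$. The same Gronwall argument gives
$$
\E\sup_{t\le T+1}\left|(X_t,P_t)-\Phi^V_t(x_0,p_0)\right|
\le C_R\left[\|U_N-V\|_{\alpha'}+h_N\left(1+\|\nabla^2U_N\|_\infty\right)\right]\longrightarrow0 .
$$
Thus the difference between the $L$-step proposal and $\Phi^V_{Lh_N}$ tends to zero in measure, uniformly in $L$. Since $\Hcal_{U_N}\to\Hcal_V$ uniformly and $\Phi^V$ conserves $\Hcal_V$, the acceptance probabilities tend to one in measure. Average over the integration time and let $R\to\infty$.
\end{proof}

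\subsection{A resolution-uniform spectral gap}

A gap requires control of all sets, including very small ones. Magnifying a ball of radius $r$ multiplies the H\"older seminorm by a factor of order $r^\alpha$. The dynamics in every small ball is therefore close to free flight.

\begin{proposition}[Isoperimetry of admissible ensembles]
\label{prop:iso}
In the setting of Theorem~\ref{thm:averaging}, suppose also that the density of $(X_t,P_t)$ is at least $1/M$ on $\T^d\times B_3$ for every $t$. There is $c=c(d,\alpha,M,T)>0$ such that, for every Borel set $A$,
$$
\int_0^T\E\left|\one_A(X_t)-\one_A(X_0)\right|dt\ge c\min(|A|,|A^c|).
$$
\end{proposition}

\begin{proof}
Assume $|A|\le|A^c|$ and put $f=\one_A$. For $t\le T/2$, define
$$
\Mcal_t=\sup_{0<r\le T/2}\frac1r\int_t^{t+r}|f(X_s)-f(X_t)|\,ds .
$$
We claim that there are $r_0,c>0$ such that every ball $B=B(x_0,r)$ with $r\le r_0$ and $|A\cap B|=|B|/2$ satisfies
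\begin{equation}
\E\left[\Mcal_t^2;\ X_t\in B\right]\ge c|B| .
\label{eq:local}
\end{equation}

Restrict $\PP$ to $\{(X_t,P_t)\in B\times B_3\}$, divide it by $(4r)^d$, and denote integration by $\widetilde\E$. Set
$$
\widetilde X_s=\frac{X_{t+4rs}-x_0}{4r},\qquad0\le s\le\tfrac14 .
$$
As long as the speed is at most $4$, the kinetic energy changes by at most $M(4r)^\alpha+4Mr$. For small $r_0$ the speed therefore stays below $4$, and $\widetilde X$ stays in $B_2$. Let $\zeta\in C_c^\infty(B_3)$ equal one on $B_2$, and let $\widetilde U$ be the periodic extension of $\zeta(y)[U(x_0+4ry)-U(x_0)]$. Then $\|\widetilde U\|_\alpha\le Cr^\alpha$, and $\widetilde X$ is $M$-admissible for $\widetilde U$, with forcing error at most $4Mr$.

The straight lines $Y_s$ with the same initial data are $M$-admissible for the zero potential. By \eqref{eq:force}, $\widetilde\E\sup_s|\widetilde X_s-Y_s|\le Cr^\alpha$. Let $g$ be the indicator of the rescaled set $A^c$, restricted to $B_2$ and extended periodically. Apply \eqref{eq:rough} to both ensembles and use $|\nabla g_{\le\lambda}|\le C\lambda$. This gives
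$$
\widetilde\E\left|\int_0^{1/4}\left[g(\widetilde X_s)-g(Y_s)\right]ds\right|\le C\left(\lambda^{-\gamma}+\lambda r^\alpha\right).
$$
For $x\in B_{1/4}$ and $s\ge1/6$, the ball $x+sB_3$ contains $B_{1/4}$. The lower bound on the density therefore implies
$$
\widetilde\E\Big[(1-g(Y_0))\int_0^{1/4}g(Y_s)\,ds\Big]\ge c .
$$
Choose $\lambda$ large and then $r_0$ small. The last bound then holds for $\widetilde X$ with $c/2$ in place of $c$, and so $\E[\Mcal_t;X_t\in B]\ge c|B|$. Since $\PP(X_t\in B)\le C|B|$, the Cauchy--Schwarz inequality proves \eqref{eq:local}.

Next, there are disjoint balls of this kind with total volume at least $c|A|$. Suppose first that $A$ has density at least $1/2$ in some ball of radius $r_0$. The mean density over all centers is at most $1/2$, so by continuity some such ball has density exactly $1/2$, and this one ball suffices. Otherwise, every Lebesgue density point of $A$ is the center of a smaller ball with density exactly $1/2$, and the Vitali covering lemma applies.

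Summing \eqref{eq:local} gives $\E\Mcal_t^2\ge c|A|$ for all $t\le T/2$. Finally, the Hardy--Littlewood maximal theorem, applied along each curve to $t\mapsto f(X_t)-f(X_0)$, gives
$$
\int_0^{T/2}\Mcal_t^2\,dt\le C\int_0^T|f(X_t)-f(X_0)|^2\,dt .
$$
The integrand on the right takes only the values $0$ and $1$, so the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}\textup{(i)}]
The Cheeger inequality of Lawler and Sokal \cite{LS} states that a reversible kernel has gap at least $k^2/8$, where $k=\inf_A\Ecal(\one_A)/[\pi_U(A)\pi_U(A^c)]$. Since $\pi_U$ is comparable to Lebesgue measure, it suffices to show $\Ecal(f)\ge c\min(|A|,|A^c|)$ for $f=\one_A$. For $h=0$, this is Proposition~\ref{prop:iso} for the stationary flow.

Let $h>0$. Start the interpolated orbit of Lemma~\ref{lem:leapfrog} from Lebesgue measure on $\T^d\times B_{R_0}$. If $R_0$ is a large constant, that lemma gives all the hypotheses of Proposition~\ref{prop:iso}. It remains to prove
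\begin{equation}
\int_0^T\E|f(X_t)-f(X_0)|\,dt\le C\Ecal(f).
\label{eq:compare}
\end{equation}
Let $n=\lceil T/h\rceil\ge2$, let $(x_L,p_L)$ be the leapfrog iterates, and set
$$
\Jcal_L(R)=\int_{\T^d\times B_R}|f(x_L)-f(x_0)|\,dx_0\,dp_0 .
$$
The momentum and the potential are bounded along these orbits, so the acceptance probability is bounded below. Hence
\begin{equation}
\frac1n\sum_{L=1}^n\Jcal_L(R)\le C_R\,\Ecal(f).
\label{eq:JL}
\end{equation}
Volume preservation and $|p_1-p_0|\le1$ give $\Jcal_1(R)\le\Jcal_L(R)+\Jcal_{L-1}(R+1)$. Averaging over $L$ yields $\Jcal_1(R)\le C_R\Ecal(f)$. Since $x_1=x_0+h[p_0-\frac h2\nabla U(x_0)]$, it follows that
\begin{equation}
h^{-d}\iint_{|x-y|\le Rh}|f(x)-f(y)|\,dx\,dy\le\Jcal_1(R+1)\le C_R\,\Ecal(f).
\label{eq:short}
\end{equation}
If $|t-Lh|\le h/2$, then $X_t$ and $x_L$ have bounded densities and lie within $Ch$ of each other. Compare both with a uniform point of $B(x_L,h)$. Then \eqref{eq:short} gives $\E|f(X_t)-f(x_L)|\le C\Ecal(f)$. Together with \eqref{eq:JL}, this proves \eqref{eq:compare}.
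\end{proof}

\section{Spiral channels and freezing of the exact flow}
\label{sec:freeze}

This section proves Theorem~\ref{thm:freeze}. We construct a planar potential of size $\eps^{3/4}$ that carries a fixed fraction of trajectories along curved channels. A layer of this material changes directions without reflecting particles. A stack of layers then averages one velocity component to zero, and walls made of such stacks confine every coordinate.

\subsection{Locking onto logarithmic spirals}

We use two classical results. The Rudin--Shapiro signs $c_j=\pm1$ \cite{Rudin} satisfy
\begin{equation}
\sup_\psi\Big|\sum_{j\in J}c_je^{ij\psi}\Big|\le C|J|^{1/2}
\label{eq:RS}
\end{equation}
for every interval $J$ of indices. The bound $\sqrt{2|J|}$ holds on dyadic blocks, and any interval is a union of at most two blocks of each size. We shift the index set as needed.

The second result is Moser's small twist theorem \cite{Moser}. Let $\Omega$ be smooth on a compact interval with $\Omega'\ne0$, and let $\eta>0$. There are an integer $k$ and $\delta>0$ such that the following holds for every $\gamma\in(0,1]$. Suppose that a smooth annulus map
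$$
(\theta,I)\longmapsto\big(\theta+\gamma\Omega(I)+\gamma f(\theta,I),\ I+\gamma g(\theta,I)\big),
\qquad\|f\|_{C^k}+\|g\|_{C^k}\le\delta,
$$
has the property that every simple closed curve going around the annulus meets its image. Then it has an invariant curve that is $\eta$-close in $C^1$ to a circle $I=\mathrm{const}$.

Fix $s_*>1$. For a small constant $\mu>0$ and $\eps\to0$, set
$$
w=(\eps/\mu)^{1/2},\qquad\Delta=w/\mu,\qquad s_j=j\Delta .
$$
In polar coordinates $(r,\vartheta)$, define
$$
\widetilde W_\eps=w^2\sum_{|s_j|\le s_*}c_j\cos\left(\frac{\log r-s_j\vartheta}{\eps}\right).
$$
Thus $\mu$ is the ratio of resonance width to resonance spacing, as in Chirikov's overlap criterion \cite{Chirikov}. For fixed $\mu$ and $r\ge1$, \eqref{eq:RS} and summation by parts give
\begin{equation}
|\widetilde W_\eps|\le C\eps^{3/4},\qquad|\nabla\widetilde W_\eps|\le C\eps^{-1/4}.
\label{eq:size}
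\end{equation}
Logarithmic spirals are orbits of the rotation--dilation group. This makes the motion along each channel exactly periodic, although the channel is curved.

\begin{lemma}[Locked tubes]
\label{lem:lock}
There are $\mu,c,C>0$, depending only on $s_*$, such that the following holds for small $\eps$. Let $v\in[1/s_*,s_*]$, let $|s_j|\le s_*$, and let $u_0\in\pi\eps\Z$ satisfy $c_j\cos(u_0/\eps)=-1$. On the section $\vartheta=0$ at energy $v^2/2$ there is a set of $dr\,dp_r$-area at least $ce^{u_0}\eps\Delta$ whose trajectories satisfy $\dot\vartheta>0$ and
$$
|\log r-u_0-s_j\vartheta|\le C\eps,\qquad
\Big|p_r-\frac{vs_j}{(1+s_j^2)^{1/2}}\Big|\le Cw
\qquad\text{for }0\le\vartheta\le1 .
$$
For fixed $v$, these sets are pairwise disjoint.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a pendulum.} Write $s=s_j$, $u=\log r$, and $q=p_r$. The tangential speed is $n=(v^2-2\widetilde W_\eps-q^2)^{1/2}$. With $\vartheta$ as time, Newton's equation reads
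$$
\frac{du}{d\vartheta}=\frac qn,\qquad\frac{dq}{d\vartheta}=n-\frac{\partial_u\widetilde W_\eps}{n}.
$$
Let $n_*=v(1+s^2)^{-1/2}$ and $q_*=sn_*$, and introduce
$$
\varphi=\frac{u-u_0-s\vartheta}{\eps},\qquad y=\frac{v(q-q_*)}{n_*w},\qquad
\psi=\frac{\Delta\vartheta}{\eps},\qquad\omega=\frac{\mu v}{n_*^2}.
$$
Then $\widetilde W_\eps=-w^2\sum_mc_jc_{j+m}\cos(\varphi-m\psi)$, and $\partial_\varphi\widetilde W_\eps=w^2(\sin\varphi+\partial_\psi G)$, where
$$
G(\varphi,\psi)=\sum_{m\ne0}c_jc_{j+m}\frac{\cos(\varphi-m\psi)-\cos\varphi}{m}.
$$
By \eqref{eq:RS} and summation by parts, $G$ and all its $\varphi$-derivatives are bounded by an absolute constant. Also $G=0$ when $\psi\in2\pi\Z$.

In the rest of the proof, constants in $O(\mu^2)$ depend only on $s_*$, and $o(1)$ refers to $\eps\to0$ with $\mu$ fixed. Both hold in $C^k$ on bounded sets of the phase variables, uniformly in $\psi$, $v$, and $j$. We have $\eps/(\Delta w)=\mu^2$ and $n=n_*+O(w)$. Both $\widetilde W_\eps/\Delta$ and $w\,\partial_\psi G$ are of order at most $\eps^{1/4}$. With primes denoting $d/d\psi$, the equations become
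$$
\varphi'=\omega y+o(1),\qquad y'=-\omega(\sin\varphi+\partial_\psi G)+\mu^2v+o(1).
$$
The exact right sides depend only on $(\varphi,y,\psi)$ and are $2\pi$-periodic in $\psi$. For $\widetilde y=y+\omega G$ and small $\eps$, we obtain
$$
\varphi'=\omega\widetilde y+O(\mu^2),\qquad\widetilde y'=-\omega\sin\varphi+O(\mu^2).
$$
The period map $F$ therefore differs by $O(\mu^2)$ from the time-$2\pi\omega$ map of the standard pendulum.

\emph{Step 2: an invariant disc.} Replace $\varphi$ by $\xi=(e^{\eps\varphi}-1)/\eps=\varphi+o(1)$, so that $r=e^{u_0+s\vartheta}(1+\eps\xi)$. The flow between sections preserves
$$
dr\wedge dq=\frac{n_*}{v}\,\eps w\,e^{u_0+s\vartheta}\,d\xi\wedge dy .
$$
One period advances $\vartheta$ by $\tau=2\pi\eps/\Delta=o(1)$. In the coordinates $(\xi,y)$, the map $F$ thus has constant Jacobian $e^{-s\tau}$. Hence $F_0=e^{s\tau/2}F$ preserves area, and $F_0-F=o(1)$.

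Fix an annulus of pendulum level curves inside $\{|\xi|<1,\ |y|<1\}$. These curves are strictly convex and surround the origin, and their frequency has nonzero derivative with respect to the action. A curve going around the annulus and its image under $F_0$ both surround the origin and enclose equal areas, so they meet. In action--angle variables, Moser's theorem applies with $\gamma=2\pi\omega$ and $f,g=O(\mu)$. For small $\mu$ we obtain a disc $\Ocal$ with $F_0(\Ocal)=\Ocal$. Its area is bounded below, and the $C^1$ estimate makes it star-shaped about the origin.

Now $F(\Ocal)=e^{-s\tau/2}\Ocal$. If $s\ge0$, then $F(\Ocal)\subset\Ocal$, and every orbit starting in $\Ocal$ stays there. If $s<0$, then $F(\Ocal)\supset\Ocal$. The points of $\Ocal$ that stay there for $m=\lceil1/\tau\rceil$ periods then have area $e^{s\tau m}|\Ocal|\ge c$. Between sections, $(\varphi,y)$ changes by $O(\mu)$. Since $w=\mu\Delta$, this proves the area bound and the two estimates.

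Sets with the same $j$ are disjoint because the values of $u_0$ are $2\pi\eps$ apart. Sets with different $j$ are disjoint for small $\mu$, because $|q-q_*|\le\mu\Delta$ on $\Ocal$, while consecutive values of $q_*$ differ by at least $c(s_*)\Delta$.
\end{proof}

\subsection{A scattering layer without reflection}

Describe an upward momentum by $p(v,\beta)=v(\sin\beta,\cos\beta)$, where $|\beta|<\pi/2$. The spiral $r=r_0e^{s\vartheta}$ has direction $\beta=\arctan s-\vartheta$.

Let $\ell=6s_*+1$, and consider the rectangle $[r_*,r_*+\ell]\times[0,1]$, on which $0\le\vartheta\le1/r_*$. Put $J_0=r_*+3s_*+[0,1]$. Choose $r_*$ so large that $\arctan s_*+1/r_*<\pi/2$, and that the spirals with $|s|\le s_*$ satisfy $|dx_1/dx_2|\le2s_*$ in the rectangle. Those with $r_0\in J_0$ then cross from bottom to top and stay away from the sides. They exit at the polar angle $\vartheta(r_0,s)$ determined by $r_0e^{s\vartheta}\sin\vartheta=1$. This function is smooth, and $\partial_{r_0}\vartheta<0$.

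Let $\chi_\eps$ be a smooth cutoff supported inside the rectangle, equal to one at distance at least $\eps$ from its boundary, with $|\nabla\chi_\eps|\le C/\eps$. Let $W_\eps$ be the extension of $\chi_\eps\widetilde W_\eps$ with period $\ell$ in $x_1$. It vanishes outside the strip $0<x_2<1$ and satisfies the bounds \eqref{eq:size}. Thus $W_\eps$ is bounded in $C^{3/4}$ and tends uniformly to zero. A trajectory entering at $x_2=0$ is \emph{transmitted} if it first leaves the strip at $x_2=1$.

\begin{lemma}[Absence of reflection]
\label{lem:transmit}
Fix $p$ with $p_2>0$. For small $\eps$, every trajectory entering the strip with momentum $p$ is transmitted.
\end{lemma}

\begin{proof}
Choose $\beta_1<\beta_2<\pi/2$, with $\beta_1$ larger than both the initial $|\beta|$ and $\arctan s_*+1/r_*$. The speed is constant up to $o(1)$, so it suffices to show that $|\beta|$ never reaches $\beta_2$. Otherwise there is a time interval in the strip during which $|\beta|$ passes from $\beta_1$ to $\beta_2$ and stays between them.

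On this interval both velocity components have fixed sign and are bounded away from zero. The interval therefore has bounded length. The trajectory meets the $\eps$-neighborhoods of the edges of the rectangles in boundedly many visits, each of duration $O(\eps)$. These visits change the momentum by $O(\eps^{3/4})$.

Between the visits the potential is a translate of $\widetilde W_\eps$. With $\Theta_j=\log r-s_j\vartheta$, we have
$$
P\cdot\nabla\Theta_j=\frac{|P|}{r}(1+s_j^2)^{1/2}\sin(\beta+\vartheta-\arctan s_j),
$$
which is bounded away from zero uniformly in $|s_j|\le s_*$. Consequently,
$$
\nabla\widetilde W_\eps(X_t)=w^2\sum_jc_j\,a(X_t,P_t,s_j)\,\frac d{dt}\cos\frac{\Theta_j(X_t)}{\eps},
\qquad a=\frac{\nabla\Theta_j}{P\cdot\nabla\Theta_j},
$$
where $a(x,p,s)$ has bounded derivatives. By \eqref{eq:RS} and summation by parts in $j$, the sum $w^2\sum_jc_j\,a\cos(\Theta_j/\eps)$ is $O(\eps^{3/4})$. The same holds with $\nabla_{x,p}a$ in place of $a$. Integrating by parts in time bounds the change of momentum by $C\eps^{3/4}(1+\sup|\dot P|)=O(\eps^{1/2})$. This contradicts $\beta_2>\beta_1$ for small $\eps$.
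\end{proof}

Let $\varrho$ be the probability measure on $\{p_2>0\}$ proportional to
$$
p_2e^{-|p|^2/2}\,dp=ve^{-v^2/2}\,dv\,dp_1 .
$$
This is the flux of the Gibbs measure through a horizontal line. Writing $p'$ for the exit momentum, define
$$
Q_\eps g(p)=\frac1\ell\int_0^\ell g(p')\,\one_{\{\text{transmitted}\}}\,dx_1 .
$$
Set also
$$
\Bcal=\{p:\ |p_1|\le s_*p_2,\ 1/s_*\le|p|\le s_*\},\qquad f_*(p)=\frac{p_1}{p_2}\one_\Bcal(p).
$$

\begin{proposition}[Averaging of the slope]
\label{prop:scatter}
Along a sequence $\eps\to0$, the operators $Q_\eps$ converge weakly on $L^2(\varrho)$ to a Markov operator $Q$ that preserves $\varrho$. Moreover,
$$
\frac1{n^2}\sum_{i,k=0}^{n-1}\left\langle f_*,Q^{|i-k|}f_*\right\rangle\longrightarrow0\qquad(n\to\infty).
$$
\end{proposition}

\begin{proof}
The transmission map is injective and preserves $v$ and $dx_1\,dp_1$. Let $\mathfrak q_\eps$ be the joint law of $(p,p')$ on the event of transmission, with $x_1$ uniform and $p\sim\varrho$. Both its marginals are at most $\varrho$, so $Q_\eps$ is a contraction. Its mass tends to one by Lemma~\ref{lem:transmit}. A subsequence therefore converges to a coupling $\mathfrak q$ of $\varrho$ with itself, and $Q_\eps$ converges weakly to the associated operator $Q$.

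Consider the tubes of Lemma~\ref{lem:lock} with $r_0=e^{u_0}\in J_0$. Between the heights $\eps$ and $1-\eps$ they consist of trajectories of $W_\eps$. Continue them in both directions under $W_\eps$ to the edges of the strip. This changes momenta by $O(\eps^{3/4})$, and preserves disjointness and the symplectic area of cross-sections. At speed $v$, each tube thus gives an entry set of $dx_1\,dp_1$-area at least $c\eps\Delta$. On that set the entry angle is $\arctan s_j+o(1)$ and the exit angle is $\arctan s_j-\vartheta(r_0,s_j)+o(1)$. The parameters $r_0$ and $s_j$ have spacings of order $\eps$ and $\Delta$. Riemann sums and Fatou's lemma give, for bounded continuous $\Psi\ge0$,
\begin{equation}
\int\Psi\,d\mathfrak q\ge c\int_{1/s_*}^{s_*}\int_{-s_*}^{s_*}\int_{J_0}
\Psi\big(p(v,\arctan s),\,p(v,\arctan s-\vartheta(r_0,s))\big)\,dr_0\,ds\,dv .
\label{eq:minor}
\end{equation}

Suppose $Qg=g$. Then $\int|g(p)-g(p')|^2d\mathfrak q=0$. Write $g$ as a function of $(v,\beta)$. By \eqref{eq:minor}, for almost every $(v,\beta)$ in $\Bcal$, the function $g(v,\cdot)$ equals $g(v,\beta)$ almost everywhere on the interval $\beta-\vartheta(J_0,\tan\beta)$. These intervals have positive length and overlap for nearby $\beta$. Hence $g$ depends only on $v$ in $\Bcal$. Since $f_*$ is odd in $p_1$, it is orthogonal to $g$. The mean ergodic theorem now gives $n^{-1}\sum_{k<n}Q^kf_*\to0$, and the claim follows.
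\end{proof}

\subsection{Freezing one coordinate}

\begin{proposition}[A periodic medium with small horizontal transport]
\label{prop:stack}
For every $\delta\in(0,1/2)$ there are a rectangular lattice in $\R^2$, a time $T_*$, and a sequence of smooth lattice-periodic potentials with the following properties. The sequence is bounded in $C^{3/4}$ and tends uniformly to zero. For each member, the flow started from the Gibbs measure of a period cell satisfies
$$
\E\left|X^1_{T_*}-X^1_0\right|\le C\delta T_*,
$$
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Choose $s_*$ so that the Gaussian mean of $|p_1|\one_{\{p\notin\Bcal\cup-\Bcal\}}$ is at most $\delta$. Choose $n$ so that the average in Proposition~\ref{prop:scatter} is at most $\delta^2$, and let $\Lambda=1/\delta$. Consider
$$
W(x)=\sum_{k=0}^{n-1}W_{\eps_k}(x_1-a_k,\ x_2-k\Lambda),
$$
extended with period $n\Lambda$ in $x_2$. The layers have disjoint supports, so $\|W\|_{3/4}$ is bounded independently of the $\eps_k$ and $a_k$. We assume $\|W\|_\infty\le1$, and call the regions between the layers \emph{gaps}.

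A \emph{passage} is a trajectory segment that starts at a height in $n\Lambda\Z$, is transmitted by the $n$ layers in turn, and ends $n\Lambda$ higher. Launch a particle from $x_2=0$ with $x_1$ uniform and $p\sim\varrho$, and denote its law by $\PP_0$. Let $p^{(k)}$ be its momentum after layer $k$. Let $\Sigma=\sum_kf_*(p^{(k)})$, where the sum stops at the first failure of transmission.

Take the shifts $a_k$ independent and uniform on $[0,\ell]$. The entry positions relative to the layers are then independent and uniform, so $p^{(k)}$ is a killed Markov chain with transitions $Q_{\eps_k}$. For $i\le k$, the $(i,k)$ term of the second moment of $\Sigma$ is
$$
\left\langle1,\ Q_{\eps_0}\cdots Q_{\eps_i}\left(f_*\,Q_{\eps_{i+1}}\cdots Q_{\eps_k}f_*\right)\right\rangle .
$$
Each parameter occurs at most once. Letting them tend to zero one after another, we obtain $\langle f_*,Q^{k-i}f_*\rangle$. In the same limit, the probability of a passage tends to one. There are therefore arbitrarily small $\eps_k$, and deterministic shifts, such that
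\begin{equation}
n^{-1}\E_0|\Sigma|+s_*\PP_0(\text{no passage})\le2\delta .
\label{eq:passage}
\end{equation}

Now start from the Gibbs measure and split $\int_0^{T_*}P^1_t\,dt$ according to the state at time $t$. By stationarity, times spent in a layer, or with $P_t\notin\Bcal\cup-\Bcal$, contribute at most $C\delta T_*$ in mean. By time reversal, it remains to treat times in a gap with $P_t\in\Bcal$.

In a gap, the Gibbs measure is a multiple of $dx_2\,(dx_1/\ell)\,\varrho(dp)/p_2$, with factor at most $C/(n\Lambda)$. By conservation of flux, the upward states at a given height that do not belong to a passage form the fraction $\PP_0(\text{no passage})$ of the flux. Since $|f_*|\le s_*$, they contribute at most $Cs_*\PP_0(\text{no passage})T_*$.

A full passage contributes $(\Lambda-1)\Sigma$. By the flux formula, the mean of the sum of $\Lambda|\Sigma|$ over passages starting in $[0,T_*]$ is at most $CT_*\E_0|\Sigma|/n$. At most two passages are cut by the endpoints of $[0,T_*]$, and each contributes at most $n\Lambda s_*$. Take $T_*=n\Lambda s_*/\delta$ and use \eqref{eq:passage}.
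\end{proof}

\subsection{Freezing all coordinates near a prescribed target}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Constants in this proof depend only on $d$ and $V$. For small $\kappa>0$ and $r$ with $2\pi/r\in\mathbb N$, a $(\kappa,r)$-\emph{staircase} is a smooth nondecreasing function $\sigma$ such that
$$
\sigma(x+r)=\sigma(x)+r,\qquad|\sigma(x)-x|\le r,\qquad\sigma'\le2/\kappa,
$$
and $\sigma'$ is supported in $J=(0,\kappa r)+r\Z$.

We first flatten the baseline. For a $(\kappa^2,\widetilde r)$-staircase $\widetilde\sigma$, set $\widetilde V(x)=V(\widetilde\sigma(x_1),\dots,\widetilde\sigma(x_d))$. This function is locally constant on an open set whose complement has volume at most $C\kappa^2$. Moreover, $|\widetilde V-V|\le C\widetilde r$ and $|\nabla\widetilde V|\le C\kappa^{-2}$. By interpolation, $\|\widetilde V-V\|_{3/4}\le\kappa$ for small $\widetilde r$.

Next fix a $(\kappa,r)$-staircase $\sigma$ with $r\le\kappa$. The walls
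$$
O_i=\{x\in(0,2\pi)^d:\ x_i\in J,\ x_j\notin\overline J\text{ for }j\ne i\}
$$
are open and disjoint. Choose compact sets $E_i\subset O_i$ near which $\widetilde V$ is locally constant, with $|\{x_i\in J\}\setminus E_i|\le C\kappa^2$. Let $\zeta_i\in C_c^\infty(O_i)$ take values in $[0,1]$ and equal one near $E_i$. Apply Proposition~\ref{prop:stack} with $\delta=\kappa^2$. For a member $W$ of its sequence, define
$$
U(x)=\widetilde V(x)+\sum_{i=1}^d\zeta_i(x)\,W\left(\frac{x_i}{\eta},\frac{x_{i+1}}{\eta}\right),\qquad t_0=\eta T_*,
$$
with indices taken modulo $d$.

Energy conservation gives $|P_t|\le|P_0|+C$. Choose $R$ so that the Gaussian mean of $(1+|p|)\one_{\{|p|>R\}}$ is at most $\kappa^2$. Cover $E_i$ by the period cells of the rescaled $W$ that meet it, using cubes of side $\eta$ in the other coordinates. Take $\eta$ small, independently of the choice of $W$. A trajectory starting in one of these cells with $|P_0|\le R$ then stays, up to time $t_0$, in a region where $U$ equals a constant plus the rescaled $W$. Proposition~\ref{prop:stack} gives
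$$
\E_{\widetilde\pi_U}\left[\one_{E_i}(X_0)\,|X^i_{t_0}-X^i_0|\right]\le C\kappa^2t_0 .
$$
The same bound holds with $\{x_i\in J\}\setminus E_i$ in place of $E_i$, because that set has small volume. Taylor's formula now yields, for small $\eta$,
$$
\E_{\widetilde\pi_U}\left|\sigma(X^i_{t_0})-\sigma(X^i_0)\right|\le\frac2\kappa\,C\kappa^2t_0+C\|\sigma''\|_\infty t_0^2\le C\kappa t_0 .
$$
Sum over consecutive time intervals using stationarity. With $t_0\le\kappa$ and $|\sigma(x)-x|\le\kappa$, we obtain
\begin{equation}
\E_{\widetilde\pi_U}|X_t-X_0|\le C\kappa(1+t)\qquad(t\ge0).
\label{eq:frozen}
\end{equation}

Keep $\eta$ fixed and let $W$ run through its sequence. Then $U-\widetilde V$ is bounded in $C^{3/4}$ and tends uniformly to zero. For $V=0$ this proves (ii), after renaming $\kappa$. In general, interpolation lets us choose $W$ with $\|U-\widetilde V\|_{3/4-\kappa}\le\kappa$. Letting $\kappa\to0$ gives the sequence in (i).

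The mean jump distance of $\Kcal_{U_N,0}$ on the torus tends to zero by \eqref{eq:frozen}. For fixed $N$, leapfrog orbits converge to the exact flow as $h\to0$. The mean jump distance of $\Kcal_{U_N,h_N}$ therefore also tends to zero if $h_N\le\bar h_N$, for suitable $\bar h_N>0$. This gives $\Kcal_{U_N,h_N}f\to f$ for continuous $f$. The test function $\cos x_1$ shows that the gap tends to zero.
\end{proof}

\section{Consequences for model refinement}
\label{sec:consequences}

This section applies the two theorems to nested refinement and records what they leave open.

\subsection{Weierstrass likelihoods and generic rough targets}

Let $W_N$ be the Weierstrass sum of the introduction with a smooth periodic profile. Consider
$$
U_N(x)=\Psi\big(x,W_N(g_1(x)),\dots,W_N(g_m(x))\big),
$$
where $g_j:\T^d\to\R$ and $\Psi:\T^d\times\R^m\to\R$ are smooth. Gaussian likelihoods for observations of $W_N$ have this form. The potentials are bounded in $C^\alpha$ whenever $ab^\alpha<1$ \cite[Appendix A]{DY}, and $\|\nabla^2U_N\|_\infty\le C(ab^2)^N$. Theorem~\ref{thm:stable} therefore gives the following.

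\begin{corollary}[Uniform gap with divergent forces]
If $a^4b^3<1<ab$, there is $c>0$ such that $\Gap(\Kcal_{U_N,h_N})\ge c$ for all $N$ and all $0\le h_N\le c(ab^2)^{-N}$.
\end{corollary}

Below the threshold, failure is typical in the sense of Baire category, even for a fixed refinement scheme. Let $c^\alpha$ be the closure of the smooth functions in $C^\alpha(\T^d)$. Let $F_NU$ be the $N$th Fej\'er mean of $U$, so that $F_NU\to U$ in $c^\alpha$.

\begin{corollary}[Generic loss of the gap]
Let $d\ge2$ and $0<\alpha<3/4$. For all $U$ in a dense $G_\delta$ subset of $c^\alpha$,
$$
\liminf_{N\to\infty}\Gap(\Kcal_{F_NU,0})=0 .
$$
\end{corollary}

\begin{proof}
The mean jump distance of the ideal kernel is continuous in the $C^2$ norm of the potential. Let $\mathcal U_m$ be the set of $U$ for which this distance is less than $1/m$ at $F_NU$, for some $N\ge m$. It is open because $F_N:c^\alpha\to C^2$ is continuous. It is dense by Theorem~\ref{thm:freeze}, since $F_NU\to U$ in $C^2$ for smooth $U$. On $\bigcap_m\mathcal U_m$, test the gap with $\cos x_1$.
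\end{proof}

\subsection{Interpretation and limitations}

Freezing is invisible to the acceptance rate, since the ideal kernel never rejects. It also cannot occur for the ideal kernel in one dimension. There, for momenta in a fixed interval of large values, a trajectory circles the torus within time $T$ at bounded speed. Hence $\int_0^T|f(X_t)-f(x)|^2dt\ge c\int_\T|f(y)-f(x)|^2dy$, and the gap is bounded below in terms of $\|U\|_\infty$ and $T$ alone.

The theorems concern a periodic domain of fixed dimension. The step-size condition in Theorem~\ref{thm:stable} is sufficient and is not claimed to be optimal; the cost of one iteration still grows with the resolution. For leapfrog kernels, Theorem~\ref{thm:freeze} covers only sufficiently small steps. The exponent is sharp for the H\"older class, and particular families may remain stable below it. Two questions remain open. One is whether the gap is uniform on bounded subsets of $C^{3/4}$. The other is whether, for $\alpha>3/4$, the kernels have a unique limit when the limiting potential is itself rough.

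\section{Conclusion}

Uniform convergence to a smooth potential, together with a uniform $C^\alpha$ bound, guarantees convergence of ideal HMC in dimension $d\ge2$ exactly when $\alpha>3/4$. In that range the divergent force averages out along trajectories, and the spectral gap is uniform in the resolution even if the limit is nowhere differentiable. The mismatch between probability and force then affects only the step size. Below $3/4$ it can affect the dynamics itself: a perturbation that vanishes in the posterior can stop the exact flow, and more accurate integration does not help.

\appendix

\section{Interpolation of leapfrog orbits}

The following lemma turns a leapfrog orbit into a curve of the kind used in Section~\ref{sec:stable}.

\begin{lemma}[Interpolated orbits]
\label{lem:leapfrog}
Let $\|U\|_\infty\le M$, $h\|\nabla^2U\|_\infty\le1$, and $0<h\le h_0(d,M)$. Then $h\|\nabla U\|_\infty\le1$. For the leapfrog iterates $(x_n,p_n)$ and $|s|\le h/2$, set
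$$
X_{nh+s}=x_n+sp_n-\left(\frac{s^2}{2}+\frac{h^2}{8}\right)\nabla U(x_n),\qquad
P_{nh+s}=p_n-s\nabla U(x_n).
$$
This curve is continuous, $\dot X=P$, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.6em]
\item $|X_t-x_n|\le h(1+|P_t|)$ for $|t-nh|\le h/2$.
\item $|\dot P_t+\nabla U(X_t)|\le h\|\nabla^2U\|_\infty(1+|P_t|)$ almost everywhere.
\item $1+|P_t|\le C(M,T)(1+|P_{t'}|)$ for all $t,t'\in[0,T+1]$.
\item The map $(x_0,p_0)\mapsto(X_t,P_t)$ is a diffeomorphism of $\T^d\times\R^d$ with Jacobian in $[1/2,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Landau's inequality $\|\nabla U\|_\infty^2\le4\|U\|_\infty\|\nabla^2U\|_\infty$ gives $h\|\nabla U\|_\infty\le2\sqrt{Mh}\le1$. At time $(n+\frac12)h$, the formulas for $n$ and $n+1$ both give the half-step momentum and the position $(x_n+x_{n+1})/2$. This proves continuity. The identity
$$
X_{nh+s}=x_n+\left(\frac{s^2}{2}-\frac{h^2}{8}\right)\nabla U(x_n)+sP_{nh+s}
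$$
implies (a), and (b) follows because $\dot P_{nh+s}=-\nabla U(x_n)$. By (b), $|\frac d{dt}\Hcal_U(X_t,P_t)|\le|P_t|(1+|P_t|)$. Gronwall's inequality in both time directions gives (c).

The same identity writes $(x_n,p_n)\mapsto(X_t,P_t)$ as a composition of three maps: a kick, the map $x\mapsto x+(s^2/2-h^2/8)\nabla U(x)$, and a drift. The derivative of the middle map is within $h/8$ of the identity. The other two maps, and the leapfrog steps, are volume-preserving diffeomorphisms. This proves (d).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} H. Bahouri and J.-Y. Chemin, \emph{\'Equations d'ondes quasilin\'eaires et estimations de Strichartz}, Amer. J. Math. 121 (1999).

\bibitem{BEZ} N. Bou-Rabee, A. Eberle, and R. Zimmer, \emph{Coupling and convergence for Hamiltonian Monte Carlo}, Ann. Appl. Probab. 30 (2020).

\bibitem{BS} N. Bou-Rabee and J. M. Sanz-Serna, \emph{Randomized Hamiltonian Monte Carlo}, Ann. Appl. Probab. 27 (2017).

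\bibitem{CJ} N. Champagnat and P.-E. Jabin, \emph{Well posedness in any dimension for Hamiltonian flows with non BV force terms}, Comm. Partial Differential Equations 35 (2010).

\bibitem{CGP} Z.-Q. Chen, M. Grothaus, and O. Pfohl, \emph{Hypocoercivity for Hamiltonian diffusions with singular drift}, arXiv:2607.02777.

\bibitem{CHZ} Z. Chen, Z. Hao, and X. Zhang, \emph{Kinetic SDEs with subcritical distributional drifts}, arXiv:2508.12234.

\bibitem{Chirikov} B. V. Chirikov, \emph{A universal instability of many-dimensional oscillator systems}, Phys. Rep. 52 (1979).

\bibitem{CDL} G. Crippa and C. De Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math. 616 (2008).

\bibitem{DY} Z. Deng and X. Yang, \emph{Posterior convergence without force convergence: resolution-stable sampling for rough Bayesian inverse problems}, arXiv:2608.18365.

\bibitem{DL} R. J. DiPerna and P.-L. Lions, \emph{Global weak solutions of Vlasov--Maxwell systems}, Comm. Pure Appl. Math. 42 (1989).

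\bibitem{Duane} S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth, \emph{Hybrid Monte Carlo}, Phys. Lett. B 195 (1987).

\bibitem{DGL} D. D\"urr, S. Goldstein, and J. L. Lebowitz, \emph{Asymptotic motion of a classical particle in a random potential in two dimensions: Landau model}, Comm. Math. Phys. 113 (1987).

\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame, and R. Sentis, \emph{Regularity of the moments of the solution of a transport equation}, J. Funct. Anal. 76 (1988).

\bibitem{HS} R. Holley and D. Stroock, \emph{Logarithmic Sobolev inequalities and stochastic Ising models}, J. Statist. Phys. 46 (1987).

\bibitem{KP} H. Kesten and G. C. Papanicolaou, \emph{A limit theorem for stochastic acceleration}, Comm. Math. Phys. 78 (1980).

\bibitem{LS} G. F. Lawler and A. D. Sokal, \emph{Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality}, Trans. Amer. Math. Soc. 309 (1988).

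\bibitem{LZ} S. Livingstone and G. Zanella, \emph{The Barker proposal: combining robustness and efficiency in gradient-based MCMC}, J. R. Stat. Soc. Ser. B 84 (2022).

\bibitem{LW} J. Lu and L. Wang, \emph{On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms}, Ann. Appl. Probab. 32 (2022).

\bibitem{Moser} J. Moser, \emph{On invariant curves of area-preserving mappings of an annulus}, Nachr. Akad. Wiss. G\"ottingen Math.-Phys. Kl. II (1962), 1--20; see also the remark in Regul. Chaotic Dyn. 6 (2001), 337--338.

\bibitem{Neal} R. M. Neal, \emph{MCMC using Hamiltonian dynamics}, in Handbook of Markov Chain Monte Carlo, CRC Press, 2011.

\bibitem{PS} P. Plech\'a\v c and G. Simpson, \emph{Sampling from rough energy landscapes}, Commun. Math. Sci. 18 (2020).

\bibitem{Rudin} W. Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. 10 (1959).

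\bibitem{Tsyganov} E. N. Tsyganov, \emph{Some aspects of the mechanism of a charge particle penetration through a monocrystal}, Fermilab report TM-682, 1976.

\end{thebibliography}

\end{document}
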